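# Sharp Growth Limits for Global Incremental Backstepping with Quadratic Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping designs prove incremental stability with a Lyapunov function $|\varphi(x)-\varphi(x')|^2$, where $\varphi$ is a change of coordinates. This works globally for an exact model and on compact sets for a learned one. We ask when it works globally for an inexact model. We consider a chain of $h$ scalar integrators whose first equation contains a known destabilizing drift of growth order $p$ and an unknown error of growth order $q$, with $1\le q\le p$. We allow any locally Lipschitz static feedback with an unrestricted additive input, any smooth diffeomorphism $\varphi$ of $\mathbb R^h$, and any practical offset. A Lyapunov function of this form, common to all admissible errors, exists if and only if $q<2$ for $h=2$, $p+3q<5$ for $h=3$, and $p=1$ for $h\ge4$. For $h\ge4$ and a superlinear model, an arbitrarily small error in the squared-exponential kernel space already rules it out. Two case studies compare these limits with the limits of feedback itself.

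## 1 Introduction

A system is incrementally stable when trajectories driven by the same input approach one another. Incremental input-to-state stability ($\delta$-ISS) also bounds the effect of a difference between the inputs [1]. It is a standard hypothesis in the construction of symbolic models [2].

For an exactly known strict-feedback system, backstepping yields $\delta$-ISS on the whole state space [3, 4]. Sundarsingh, Dey and Jagtap [5] replace the exact model by the mean of a Gaussian process (GP). On a compact state space they obtain incremental input-to-state practical stability ($\delta$-ISpS), which permits a constant offset. Sangeerth, Ghosh and Jagtap [6] remove the offset, again on compact sets, when the input matrix has full row rank. The designs in [3, 5, 6] all measure distance by the Euclidean norm after a change of coordinates.

One might expect an inexact model to be compatible with a global guarantee of this kind. For stabilization of an equilibrium, robust backstepping works with the function $|\varphi(x)|^2$ under any known smooth growth bound on the uncertainty [7, 8].

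In this paper, we show that the incremental problem behaves differently. Consider a chain of $h$ scalar integrators with a drift in the first equation. Suppose that the model of the drift grows like $x_1^p$, and that the model error and its derivative have growth orders $q$ and $q-1$, where $1\le q\le p$. Theorem 4.2 gives the exact condition under which one static feedback and one function $|\varphi(x)-\varphi(x')|^2$ certify $\delta$-ISpS on $\mathbb R^h$ for all admissible errors:

| Length of the chain | Necessary and sufficient condition | Case $q=p$ |
|---|---|---|
| $h=2$ | $q<2$ | $p<2$ |
| $h=3$ | $p+3q<5$ | $p<5/4$ |
| $h\ge4$ | $p=1$ | $p=1$ |

The size of the error and the permitted offset play no role. Each impossibility statement needs only two plants, which may agree with the model on any prescribed bounded interval. We do not assume that $\varphi$ comes from backstepping, since Lemma 3.4 shows that it must. The limits belong to this form of Lyapunov function: Section 5.2 checks that the maximum norm avoids them.

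The closest negative result known to us is the observation of Freeman and Kokotović [8] that quadratic functions force large local gains in robust backstepping, although stabilization remains possible. Quadratic functions are also known to be conservative for uncertain linear systems [9], and critical growth exponents occur in global output feedback [10]. The positive case $p=1$ is classical high-gain feedback [11]. The first step of Lemma 3.4 is the Killing condition for contraction metrics [12], and estimate (10) adapts the idea behind local boundedness of monotone operators [13]. To our knowledge, the thresholds in the table are new.

## 2 Incremental Input-to-State Practical Stability

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm of a vector or the supremum norm of a signal. For $s\in\mathbb R$, let $\langle s\rangle=(1+s^2)^{1/2}$ and $s^+=\max(s,0)$. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum. Smooth means $C^\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings. The letters $C$ and $c$ denote positive constants that may change from line to line.

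### 2.2 Control System

We consider systems $\dot\xi=F(\xi,v)$ with state space $\mathbb R^h$, input space $\mathbb R$ and locally Lipschitz $F$. The trajectory from $x$ under a bounded measurable input $v$ is denoted by $\xi_{xv}$.

**Definition 2.1** ([5]). The system is *$\delta$-ISpS* with respect to a metric $\mathbf d$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $c_0\ge0$ such that
$$\mathbf d(\xi_{xv}(t),\xi_{x'v'}(t))\le\beta(\mathbf d(x,x'),t)+\gamma(\|v-v'\|_\infty)+c_0$$
for all $x,x',v,v'$ and $t\ge0$. It is *$\delta$-ISS* if this holds with $c_0=0$.

### 2.3 Quadratic Lyapunov Functions

**Definition 2.2.** A *quadratic $\delta$-ISpS Lyapunov function* is a function $V(x,x')=|\varphi(x)-\varphi(x')|^2$, where $\varphi$ is a smooth diffeomorphism of $\mathbb R^h$ onto itself, such that
$$\dot V:=\frac{\partial V}{\partial x}F(x,v)+\frac{\partial V}{\partial x'}F(x',v')\le-kV+\sigma(|v-v'|)+\tilde c\tag{1}$$
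for some $k>0$, $\sigma\in\mathcal K_\infty$ and $\tilde c\ge0$, and for all $x,x'\in\mathbb R^h$ and $v,v'\in\mathbb R$.

By the comparison lemma, (1) gives $\delta$-ISpS for $\mathbf d=\sqrt V$, with $c_0=\sqrt{\tilde c/k}$. A constant positive definite weight can be absorbed in $\varphi$.

## 3 System Description

### 3.1 Strict-Feedback Form

For $h\ge2$ and $f\in C^1(\mathbb R)$, consider
$$\dot x_1=f(x_1)+x_2,\qquad \dot x_i=x_{i+1}\quad(1<i<h),\qquad \dot x_h=\kappa(x)+v.\tag{2}$$
Here $\kappa$ is a locally Lipschitz feedback and $v$ is the external input. This is the strict-feedback form of [5] with scalar blocks, unit couplings and one nonzero drift.

**Definition 3.1.** A set $\mathcal F$ of drifts has a *quadratic certificate* if one choice of $\kappa,\varphi,k,\sigma,\tilde c$ makes (2) satisfy (1) for every $f\in\mathcal F$.

We write $f=\mu+e$, where $\mu$ is the model and $e$ is the error. The classification uses the following assumptions, with $1\le q\le p$ and $B>0$.

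**Assumption 3.2.** The model is smooth, $|\mu^{(j)}(s)|\le C\langle s\rangle^{p-j}$ for $j=0,1,2$, and $\mu'(s)\ge cs^{p-1}$ for all large positive $s$.

**Assumption 3.3.** The error is $C^1$, with $|e(s)|\le B\langle s\rangle^q$ and $|e'(s)|\le B\langle s\rangle^{q-1}$.

Assumption 3.2 holds for $s\langle s\rangle^{p-1}$ and for every polynomial of degree $p$ with positive leading coefficient. The lemmas in this section need neither assumption.

### 3.2 Structure of a Certificate

**Lemma 3.4.** *If $V$ is a quadratic $\delta$-ISpS Lyapunov function for one system (2), then*
$$V=\sum_{i=1}^hw_i(z_i-z_i')^2,\qquad z_1=x_1,\quad z_i=x_i+a_i(x_1,\dots,x_{i-1}),\tag{3}$$
*where the $w_i$ are positive constants and the $a_i$ are smooth with $a_i(0)=0$.*

*Proof.* We use only that $\dot V\le\tilde c$ whenever $v=v'$. For $y\in\mathbb R^i$, let $S_i(y)=\varphi(\{y\}\times\mathbb R^{h-i})$. Let $d_i(y,y')$ be the distance between the closed sets $S_i(y)$ and $S_i(y')$. We prove two statements by downward induction.

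- $(E_i)$ Every point of $S_i(y)$ is at distance $d_i(y,y')$ from $S_i(y')$.
- $(T_i)$ Adding the same number to $y_i$ and $y_i'$ does not change $d_i(y,y')$.

Statement $(E_h)$ is trivial. The derivative $\dot V$ is affine in the common input and bounded above. Hence $\partial V/\partial x_h+\partial V/\partial x_h'=0$, which is $(T_h)$.

Assume both statements for $i+1$. A point of $S_{i+1}(y,s)$ is at distance $\inf_{s'}d_{i+1}((y,s),(y',s'))$ from $S_i(y')$. This number does not depend on $s$, which proves $(E_i)$. Consequently the distance $d_i$ is attained and satisfies the triangle inequality. It is locally Lipschitz because $d_i(y,y')\le|\varphi(y,0)-\varphi(y',0)|$.

Let $d_i^2$ be differentiable at $(y,y')$, and let $(x,x')$ attain the distance. Since $V\ge d_i^2$ everywhere, the two differentials agree at this pair. Thus $\dot V(x,x')$ equals a quantity determined by $(y,y')$ plus
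$$x_{i+1}\frac{\partial d_i^2}{\partial y_i}+x_{i+1}'\frac{\partial d_i^2}{\partial y_i'}.$$
By $(E_{i+1})$ and $(T_{i+1})$, for every $t\in\mathbb R$ there is another minimizing pair whose $(i+1)$st coordinates are $x_{i+1}+t$ and $x'_{i+1}+t$. The bound on $\dot V$ forces the two partial derivatives to sum to zero. This holds almost everywhere, so $(T_i)$ follows.

We now use upward induction. Suppose that, after an isometry of the target, $\varphi_j=\sqrt{w_j}\,z_j$ for $j<i$. Then each $S_{i-1}(y)$ is an affine subspace on which the first $i-1$ target coordinates are fixed. For $i=1$ it is the whole space. Let $g$ be the restriction of $x_i\circ\varphi^{-1}$ to this subspace. The distance from a point of $\{g=s\}$ to $\{g=s+t\}$ is $|t|/|\nabla g|+o(t)$. By $(E_i)$ and $(T_i)$, the norm $|\nabla g|$ is therefore constant.

It is classical that such a function is affine. Indeed, normalize $|\nabla g|=1$. Then $\nabla^2g\,\nabla g=0$, so $g(\eta+tn)=g(\eta)+t$ for $n=\nabla g(\eta)$. Letting $t\to\pm\infty$ in $|g(\eta')-g(\eta)-t|\le|\eta'-\eta-tn|$ gives $g(\eta')-g(\eta)=n^\top(\eta'-\eta)$.

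All the sets $S_i$ are thus affine subspaces of codimension $i$, and $(E_i)$ makes them parallel. After a rotation of the last $h-i+1$ target coordinates, $\varphi_i$ depends only on $x_1,\dots,x_i$ and is affine in $x_i$. By $(T_i)$, the coefficient of $x_i$ is constant. A reflection and a translation complete the step. $\square$

Rescale so that $w_1=1$, and put $a_1=0$, $a_{h+1}=-\kappa$ and $z_{h+1}=v$. For $f=\mu+e$, system (2) becomes
$$\dot z_i=z_{i+1}-\Phi_i+X_ie(z_1),\qquad X_i=\frac{\partial z_i}{\partial x_1},\quad \Phi_i=a_{i+1}-X_i\mu-\sum_{j<i}x_{j+1}\frac{\partial a_i}{\partial x_j}.\tag{4}$$
We regard $\Phi_i$ as a function of $z_1,\dots,z_i$ and $X_i$ as a function of $z_1,\dots,z_{i-1}$. Conversely, when $\mu$ is smooth, any smooth $\Phi_1,\dots,\Phi_h$ with this dependence determine the coordinates and the feedback recursively through (4).

### 3.3 Estimates for Two Plants

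Throughout this subsection, $\mu,e\in C^1$, $e(0)=0$, and the pair $\{\mu+e,\mu-e\}$ has a quadratic certificate. A scalar argument $x$ stands for a value of $x_1=z_1$. Set
$$\alpha=a_2,\qquad a=a_3,\qquad \Psi_1=\alpha-\mu,\qquad \Psi_i=w_i\Phi_i-w_{i-1}z_{i-1}\quad(i\ge2).$$
In particular,
$$\Psi_2(x,x_2+\alpha(x))=w_2\big[a(x,x_2)-\alpha'(x)(x_2+\mu(x))\big]-x.\tag{5}$$

Let $\Delta$ denote the value at $z$ minus the value at $z'$, and let $c_1=1+\tilde c/2$. Apply (1) to both plants, with $v=v'$ and $z_j=z_j'$ for $j>i$. This gives
$$D_i(z,z'):=c_1+\sum_{j\le i}\Delta z_j\,\Delta\Psi_j\ \ge\ 1+\Big|\sum_{j\le i}w_j\,\Delta z_j\,\Delta(X_je)\Big|.\tag{6}$$
We abbreviate $D_i(z)=D_i(z,0)$. The case $i=1$ yields
$$\alpha(x)\ge\mu(x)+|e(x)|-C\qquad(x\ge1).\tag{7}$$

The next lemma shows that the error forces $\Psi_i$ to be steep in its last variable, while the preceding stages limit its size.

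**Lemma 3.5.** *Let $2\le i\le h$, $y\in\mathbb R^{i-1}$ and $G=w_i|X_i(y)e(y_1)|$.*

*(i) Let $y'\in\mathbb R^{i-1}$ have $y_1'=0$, and put $d=2D_{i-1}(y,y')$. For all $s\in\mathbb R$ and $L>0$,*
$$\Psi_i(y,s+L)-\Psi_i(y',s)\ge G-\frac dL,\tag{8}$$
$$\Psi_i(y,s+L)-\Psi_i(y,s)\ge\frac{G^2L}{4d}-\frac{4d}L.\tag{9}$$
*Both inequalities remain true with $y$ and $y'$ interchanged on the left.*

*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$, independent of $y$, such that*
$$G+\max_{|s|\le1}|\Psi_i(y,s)|\le\varepsilon D_{i-1}(y)+C_\varepsilon.\tag{10}$$

*(iii) Let $I$ be a compact interval on which $e$ has no zero. Uniformly over all $y$ with $y_1\in I$,*
$$X_i(y)^2L^2\le C\big(1+L[\Psi_i(y,s+L)-\Psi_i(y,s)]^+\big),\qquad X_i(y)^2\le\varepsilon D_{i-1}(y)+C_\varepsilon.\tag{11}$$

*Proof.* Use (6) at levels $i$ and $i-1$. The triangle inequality gives
$$\Delta z_i\,\Delta\Psi_i=D_i-D_{i-1}\ge w_i|\Delta z_i\,\Delta(X_ie)|-2D_{i-1}.$$
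Since $e(y_1')=0$, this is (8) in both orders.

Divide $[s,s+L]$ into $2m$ equal steps and apply (8) on each, alternating between $y$ and $y'$. The total increment is at least
$$2mG-\frac{4m^2d}L=\frac{G^2L}{4d}-\frac{4d}L\Big(m-\frac{GL}{4d}\Big)^2.$$
A positive integer $m$ within distance one of $GL/(4d)$ gives (9).

With $y'=0$ and $L=2/\varepsilon$, inequality (8) gives
$$\Psi_i(0,s-L)-\varepsilon D_{i-1}(y)+G\le\Psi_i(y,s)\le\Psi_i(0,s+L)+\varepsilon D_{i-1}(y)-G.$$
This proves (10).

Finally, take $y'=(0,y_2,\dots,y_{i-1})$. Then $d=2D_1(y_1)$ is bounded on $I$, so (9) gives the first part of (11). Its case $s=0$, $L=1$, combined with (10), gives the second. $\square$

Write $\phi(s)=\Psi_2(0,s)$. The presence of a third stage restricts the growth of this function.

**Lemma 3.6.** *Let $h\ge3$. Let $I$ be a compact interval on which $e$ has no zero, with endpoints labelled $x^-,x^+$ so that $\alpha(x^+)>\alpha(x^-)$. As $|t|\to\infty$,*
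$$\max_{x\in I}|a(x,t)|=o(|t|^3),\qquad \phi(t)=o(|t|^3).$$

*Proof.* Reflecting the state and the input through the origin preserves the hypotheses, so we may let $t\to+\infty$. Consider the points with $x_1=x\in I$ and $x_2=t$. By (5), $\Psi_2=w_2a+O(t)$ there, and hence
$$D_2\le Ct(|a|+t).\tag{12}$$
Since $X_3=\partial a/\partial x$, estimate (11) gives $|\partial a/\partial x|^2\le o(t)(|a|+t)$ uniformly on $I$. Therefore $n(x,t)=(|a(x,t)|+t^2)^{1/2}$ has oscillation $o(\sqrt t)$ on $I$.

Put $3\tau=\alpha(x^+)-\alpha(x^-)$. Two applications of (8), passing through $y'=0$, give
$$\Psi_2(x^-,s)\le\Psi_2(x^+,s')+C\qquad\text{whenever }s'-s\ge2\tau.\tag{13}$$
By (5), it follows that $a(x^-,t+\tau)\le a(x^+,t)+Ct$. Inequality (8) also gives $\Psi_2(x,s)\ge-C$ for $x\in I$ and $s\ge1$, so $a\ge-Ct$ for large $t$. Thus $n(x^-,t+\tau)^2\le n(x^+,t)^2+Ct$. Since $n\ge t$,
$$n(x^-,t+\tau)\le n(x^+,t)+C\le n(x^-,t)+o(\sqrt t).$$
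Summation gives $n=o(t^{3/2})$, which is the first claim. The second follows from $-C\le\phi(t)\le\Psi_2(x^-,t+1)+C$ for $t\ge1$, which is again (8). $\square$

## 4 Limits of the Backstepping Design Scheme

We first prove the lower bounds, each of which involves two plants.

**Theorem 4.1.** *Let $\mu,e\in C^1(\mathbb R)$ with $e(0)=0$. The pair $\{\mu+e,\mu-e\}$ has no quadratic certificate in any of the following cases. Here $\theta>0$, and the pointwise conditions are required only for all sufficiently large positive $x$.*

*(a) $h\ge2$, $\mu(x)\ge0$ and $|e(x)|\ge\theta x^2$.*

*(b) $h\ge3$, $\mu(x)\ge0$, $\mu'(x)\ge0$, $|e(x)|\ge\theta x^q$ and $\mu(x)+|e(x)|\ge\theta x^p$, where $1\le q\le p$ and $p+3q\ge5$.*

*(c) $h\ge4$, $e(x)\ne0$, and $\limsup_{x\to+\infty}(\mu(x)+|e(x)|)/x=+\infty$.*

Each proof assumes that a certificate exists and uses the notation of Section 3.3.

*Proof of (a).* For large $x$, (7) gives $\alpha(x)\ge cx^2$, and the definition of $D_1$ gives $D_1(x)\le2x\alpha(x)$. Since $X_2=\alpha'$, estimate (10) yields $x^2|\alpha'(x)|=o(x\alpha(x))$. Hence $\log\alpha(x)=o(\log x)$, a contradiction. $\square$

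*Proof of (b).* By (a) we may assume $q<2$. Note that $p\ge5/4$. For large $x$, (7) gives
$$\alpha(x)\ge cx^p,\qquad 0\le\alpha(x)-\mu(x)\le\alpha(x),\qquad D_1(x)\le2x\alpha(x).$$
Let $P(T)=\operatorname{osc}_{[-T,T]}\phi$. Lemma 3.6, applied to an interval far to the right, gives $P(T)=o(T^3)$. Now use (9) with $i=2$, $y=x$ and $y'=0$ to bound $\phi(T)-\phi(-T)$ from below. For all large $x$ and all $T>0$, we obtain
$$\frac{x^{2q-1}\alpha'(x)^2}{\alpha(x)}\le C\Big(\frac{P(T)}T+\frac{x\alpha(x)}{T^2}\Big).\tag{14}$$
In particular, $P$ is unbounded.

We will fix a large $N$, then a large $K\ge1$ depending on $N$, and then let an index $n$ tend to infinity. The constants $C,c$ do not depend on $N,K,n$.

*Step 1: choice of scale.* Fix $q'$ with $q<q'<\min(2,p+q-1)$. Let $Y_j$ be the first positive $x$ with $x^{q-1}\alpha(x)=4^j$. These points increase to infinity, and $Y_j\le C4^{j/(p+q-1)}$. For a small $\vartheta>0$ depending only on $p,q,q'$, the sequence
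$$Y_j\,P(K2^j)^{\vartheta}\,4^{-j/q'}$$
is eventually positive and tends to zero. Hence there are arbitrarily large indices $n$ at which it is at least as large as at every later index. For such an $n$, put
$$Y=Y_n,\qquad A=\alpha(Y),\qquad T=K2^n,\qquad\Lambda=P(T)/T.$$
Both $Y_j$ and $P$ are nondecreasing, so
$$Y_{n+j}\le4^{j/q'}Y\quad(j\ge0),\qquad P(4T)\le C\Lambda T.\tag{15}$$
The hypothesis $p+3q\ge5$ gives
$$T^2=K^2AY^{q-1}\ge cK^2Y^{4-2q}.\tag{16}$$

*Step 2: bounds on $\alpha$.* By (15), $\alpha(Y_{n+j})/Y_{n+j}\ge4^{j(1-q/q')}A/Y$. The first $x\ge Y$ with $\alpha(x)/x=NA/Y$ therefore satisfies $x\le C_NY$, where $C_N$ does not depend on $K$ or $n$. At this point $\alpha'(x)\ge\alpha(x)/x$, and (14) gives
$$x^{2q-3}\alpha(x)\le C\Lambda+Cx^{2q-3}\alpha(x)\,\frac{x^{4-2q}}{T^2}.$$
By (16), the last term can be absorbed when $K$ is large. It follows that
$$A/Y\le AY^{2q-3}\le C\Lambda/N.$$

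Let $J=[Y_n,Y_{n+1}]\subset[Y,4Y]$. On $J$ we have $\alpha\le4A$. The last display and (16) give $x\alpha(x)\le C\Lambda T^2/N$ there. Using (14) again, we obtain
$$D_1\le\frac{C\Lambda T^2}N,\qquad|\alpha'|\le\frac{C\Lambda}{\sqrt N}\qquad\text{on }J.\tag{17}$$
Moreover, $\alpha(Y_{n+1})\ge4^{1-(q-1)/q'}A\ge2A$.

The function $\alpha$ need not be monotone, but its decreases on $J$ are small. Suppose that $x<x'$ in $J$ and $b=\alpha(x)-\alpha(x')>0$. Since $\mu$ is nondecreasing on $J$, (6) gives $b(x'-x)\le c_1$. Hence $b^2\le c_1\max_J|\alpha'|=O(\Lambda)=o(T^2)$. Thus $b\le T$ for large $n$.

*Step 3: summation across the curve $z_2=0$.* Let $M=\lfloor A/(4T)\rfloor$. Since $A/T\to\infty$, we have $A/8\le MT\le A/4$ for large $n$. For $0\le j\le M$, let $x^{(j)}$ be the first point of $J$ at which $\alpha=A+4jT$. For $j<M$, consider the segment
$$x^{(j)}\le x_1\le x^{(j+1)},\qquad x_2=-(A+4jT+2T).$$
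Along it, $z_2=x_2+\alpha(x_1)$ runs from $-2T$ to $2T$ and stays in $[-3T,2T]$.

Use (8) to compare $\Psi_2$ at the right endpoint with the maximum of $\phi$ on $[-T,T]$, and at the left endpoint with the minimum. By (17), the increment of $\Psi_2$ along the segment is at least $(1-C/N)\Lambda T$.

Inequalities (8), (15) and (17) also give $|\Psi_2-\phi(0)|\le P(4T)+2D_1/T\le C\Lambda T$ on the segment. Hence $D_2\le C\Lambda T^2$ there. Since $\Lambda T^2\to\infty$, estimate (10) with $i=3$ yields
$$|\partial a/\partial x_1|=|X_3|=o(\Lambda T^2Y^{-q})=o(\Lambda A/Y),$$
uniformly over the segments. Their total length is at most $3Y$, so the increments of $a$ sum to $o(\Lambda A)$.

Put $g=\alpha'(\alpha-\mu)$. Identity (5) reads $\Psi_2=w_2(a+g-\alpha'z_2)-x_1$. We sum its increments over all segments. Those of $g$ telescope, and those of $-x_1$ are negative. By (17),
$$(1-C/N)M\Lambda T\le o(\Lambda A)+C\max_J|g|+CMT\max_J|\alpha'|\le o(\Lambda A)+\frac{C\Lambda A}{\sqrt N}.$$
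For large $N$, the left side is at least $\Lambda A/16$. Taking $N$ large enough and then $n\to\infty$ gives a contradiction. $\square$

*Proof of (c).* We show that, for $h\ge4$,
$$\alpha''(x)=0\quad\text{wherever }e(x)\ne0.\tag{18}$$
Then $\alpha$ is affine for large $x$, contradicting (7).

Suppose that (18) fails. There is then a nondegenerate compact interval $I$ on which $e$, $\alpha'$ and $\alpha''$ have no zero. Reflection through the origin replaces $\alpha(x)$ by $-\alpha(-x)$, so we may assume $\alpha'\alpha''>0$ on $I$. Label the endpoints as in Lemma 3.6. Then $\alpha'(x^+)>\alpha'(x^-)$ as well.

Let $\bar a(t)$ be the mean and $\omega(t)$ the oscillation of $a(\cdot,t)$ on $I$. Inequality (13) and identity (5) give
$$\omega(t)\ge a(x^+,t)-a(x^-,t)\ge\big(\alpha'(x^+)-\alpha'(x^-)\big)t-C\ge ct\tag{19}$$
for large $t$.

We evaluate all functions at the points $(x_1,x_2,x_3)=(x,t,-\bar a(t))$ and integrate over $x\in I$. At these points,
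$$z_3=a-\bar a,\qquad\int z_3=0,\qquad|z_3|\le\omega,\qquad\partial_xz_3=X_3,\qquad\partial_xa_4=X_4.$$
Lemma 3.6 and (12) give $\bar a=o(t^3)$ and $D_2=o(t^4)$. We now bound $\int D_3$ from both sides.

*Lower bound.* Write $y=(z_1,z_2)$. Since $D_3(y,z_3/2)\ge0$,
$$z_3\big[\Psi_3(y,z_3)-\Psi_3(y,z_3/2)\big]=(D_3-D_2)-2\big(D_3(y,z_3/2)-D_2\big)\le D_3+D_2.$$
The first part of (11) therefore gives $X_3^2z_3^2\le C(D_3+D_2)$. The function $z_3$ vanishes somewhere on $I$ and has oscillation $\omega$, so $\int|z_3X_3|\ge\omega^2/8$. By the Cauchy–Schwarz inequality and (19),
$$\int D_3\ge c\,\omega^4\qquad\text{for large }t.\tag{20}$$

*Upper bound.* Let $W(t)=\frac12\int z_3^2$, so that $W'=\int z_3\,\partial_ta$. By (4),
$$\Phi_3=a_4-(t+\mu)\,\partial_xz_3+\bar a\,\partial_ta.$$
Since $\int z_3=0$,
$$\int D_3=\int D_2-w_2\int z_3\alpha+w_3\int z_3a_4-w_3\int(t+\mu)z_3\,\partial_xz_3+w_3\bar aW'.$$
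The second term is $O(\omega)$. The fourth is $O(t\omega^2)$, by integration by parts. For the third, (11) with $i=4$ gives $X_4^2\le CD_3$. Hence
$$w_3\Big|\int z_3a_4\Big|\le C\omega\operatorname{osc}_Ia_4\le C\omega\int D_3^{1/2}\le\frac12\int D_3+C\omega^2.$$
Combining these estimates with (19) and (20), we find that $\bar aW'\ge c\,\omega^4$ for large $t$.

Now $\bar a=o(t^3)$, $\omega\ge ct$ and $W\le C\omega^2$. For all large $t$, it follows that
$$|W'|\ge3t^{-3}\max(t^4,W^2).$$
In particular, $W'$ eventually has a fixed sign, which must be positive because $W\ge0$. Integrating $W'\ge3t$ gives $W\ge t^2$ for large $t$. Integrating $-(1/W)'\ge3t^{-3}$ from $t$ to infinity gives $W\le\frac23t^2$. This contradiction proves (18). $\square$

The main result shows that all three bounds are sharp.

**Theorem 4.2.** *Let $h\ge2$, $1\le q\le p$ and $B>0$, and let $\mu$ satisfy Assumption 3.2. Let $\mathcal F$ consist of all $\mu+e$ with $e$ satisfying Assumption 3.3. Then $\mathcal F$ has a quadratic certificate if and only if*
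$$h=2\text{ and }q<2,\qquad\text{or}\qquad h=3\text{ and }p+3q<5,\qquad\text{or}\qquad h\ge4\text{ and }p=1.$$
*When a certificate exists, there is one with smooth $\kappa$ and $\tilde c=0$.*

*Proof.* Necessity follows from Theorem 4.1 with $e(x)=(B/q)\,x\langle x\rangle^{q-1}$.

For sufficiency we choose the functions $\Phi_i$ in (4), each with a gain $\lambda_i\ge1$. Only the upper bounds in Assumption 3.2 are used. Write $\partial_j=\partial/\partial z_j$, and let $\mathcal J$ be the Jacobian of (4). It suffices to find weights $Q_i(z)\ge1$ such that, for all admissible $e$,
$$\mathcal J_{ii}\le-(c\lambda_i-C_i)Q_i,\qquad|\mathcal J_{ij}|+|\mathcal J_{ji}|\le C_i\sqrt{Q_iQ_j}\quad(j<i),\tag{21}$$
where $C_i$ does not depend on $\lambda_i,\dots,\lambda_h$. Indeed, Young's inequality then gives
$$\zeta^\top\mathcal J\zeta\le\sum_i\big(-c\lambda_i+C_i+hC_i^2+h\big)Q_i\zeta_i^2.$$
Choosing the gains in succession makes this at most $-|\zeta|^2$. Integration along the segment from $z'$ to $z$ shows that $V=|z-z'|^2$ satisfies $\dot V\le-V+|v-v'|^2$. The entries of $\mathcal J$ above the diagonal are $0$ or $1$, so only the other entries need checking.

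*Case $p=1$, any $h$.* The derivatives of all $f\in\mathcal F$ are uniformly bounded. Apply (4) with model $0$, error $f$ and $\Phi_i=\lambda_iz_i$. Each $X_i$ is a constant depending only on earlier gains, so (21) holds with $Q_i=1$.

For the remaining cases, set
$$m_1=p-1,\quad m_2=p+2q-3,\quad m_3=3m_2,\qquad r_2=2-q,\quad r_3=5-p-3q.$$
The conditions of the theorem are $r_2>0$ for $h=2$ and $r_3>0$ for $h=3$. Also, $m_i+r_i-1=(m_1+m_i)/2$ for $i=2,3$.

When $r_i>0$, choose a smooth odd function $H_i$ with $H_i'>0$ and $H_i(s)=s^{1+m_i/r_i}$ for $s\ge1$. For $b\ge1$, define
$$F_i(b,s)=b^{m_i+r_i}H_i(s/b^{r_i}).$$
This function does not depend on $b$ where $|s|\ge b^{r_i}$. With $S=\max(b,|s|^{1/r_i})$, homogeneity gives
$$\partial_sF_i\ge cS^{m_i},\qquad|\partial_b^j\partial_s^lF_i|\le CS^{m_i+r_i-j-lr_i}\quad(j+l\le2).\tag{22}$$
The derivatives with $j\ge1$ vanish unless $S=b$.

*Case $h=2$.* Put $\rho=\langle z_1\rangle$ and $R=(\rho^{2r_2}+z_2^2)^{1/(2r_2)}$. Choose
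$$\alpha(z_1)=\lambda_1\int_0^{z_1}\langle s\rangle^{m_1}ds,\qquad\Phi_1=\alpha-\mu,\qquad\Phi_2=F_2(\rho,\lambda_2z_2),$$
with $Q_1=\rho^{m_1}$ and $Q_2=R^{m_2}$. The diagonal bounds follow from $q\le p$ and (22). Moreover,
$$|\mathcal J_{21}|\le|\partial_1\Phi_2|+|(\alpha'e)'|\le C\rho^{p+q-2}=C\rho^{(m_1+m_2)/2},$$
with $C$ independent of $\lambda_2$. This proves (21).

*Case $h=3$.* Increasing $p$ preserves the upper bounds in Assumption 3.2, so we may assume $19/4\le p+3q<5$. Then
$$r_2\le m_3/2,\qquad p+q\le3,\qquad 2r_2-1\ge m_1/2.\tag{23}$$
Choose $\Phi_1,\Phi_2,Q_1,Q_2$ as above, and put $\Phi_3=F_3(R,\lambda_3z_3)$ and $Q_3=R^{m_3}$. Constants may now depend on $\lambda_1,\lambda_2$, but not on $\lambda_3$. The third diagonal bound follows from (22).

By (23), $|\partial_1R|\le(\rho/R)^{2r_2-1}\le(\rho/R)^{m_1/2}$. Also, $|\partial_2R|\le CR^{1-r_2}=CR^{(m_2-m_1)/2}$. Since $|\partial_bF_3|\le CR^{(m_1+m_3)/2}$ at $b=R$, we get $|\partial_j\Phi_3|\le C\sqrt{Q_jQ_3}$ for $j=1,2$.

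It remains to bound the derivatives of $X_3e$. From (4),
$$X_3=\alpha''(z_2-\alpha+\mu)+\alpha'\mu'+\partial_1\Phi_2+\alpha'\partial_2\Phi_2.$$
Using (22) and $|z_2|\le R^{r_2}$, we find
$$|X_3|+\rho|\partial_1X_3|\le C\big(\rho^{p-2}R^{r_2}+\rho^{p-1}R^{m_2}\big),$$
$$|\partial_2X_3|\le C\big(\rho^{p-2}+\rho^{m_2-1}+\rho^{p-1}R^{m_2-r_2}\big).$$
Assumption 3.3, (23) and $1\le\rho\le R$ now give
$$|\partial_1(X_3e)|\le C\big(\rho^{p+q-3}R^{r_2}+\rho^{(m_1+m_2)/2}R^{m_2}\big)\le C\sqrt{Q_1Q_3},$$
$$|\partial_2(X_3e)|\le CR^{2m_2}=C\sqrt{Q_2Q_3}.$$
Thus (21) holds. $\square$

**Remark 4.3.** The obstruction is global and does not contradict the compact-set results of [5, 6]. On any slab where $x_1$ is bounded, the drifts in $\mathcal F$ are uniformly Lipschitz, and the linear design gives (1) there with $\tilde c=0$.

**Remark 4.4.** Unrestricted inputs are needed only in Lemma 3.4. For a function already of the form (3), Theorem 4.1 excludes even the inequality $\dot V\le\tilde c$ at $v=v'=0$. The transformation in [5] has $\alpha(x)=\mu(x)+\lambda_1x$ up to a constant. By (18), for $h\ge4$ it cannot give a global certificate for $\mu\pm e$ with $e(0)=0$ unless $\mu''e\equiv0$. This holds for every feedback, even when $\mu$ is bounded.

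**Corollary 4.5.** *Let $h\ge4$. Let $\mu$ be the posterior mean, after finitely many samples, of a GP with a squared-exponential kernel and a $C^1$ prior mean $m$ satisfying $\limsup_{x\to+\infty}m(x)/x=+\infty$. For every $\varepsilon>0$, there is an error $e$ of reproducing kernel Hilbert space norm at most $\varepsilon$, vanishing at all sample points, such that $\{\mu+e,\mu-e\}$ has no quadratic certificate.*

*Proof.* The function $\mu-m$ is bounded. For length scale $l$, expanding the factor $\exp(xx'/l^2)$ of the kernel shows that its Hilbert space contains every polynomial multiple of $\exp(-x^2/(2l^2))$. Choose a nonzero polynomial vanishing at $0$ and at the sample points, scale the product, and apply Theorem 4.1(c). $\square$

## 5 Case Study

We consider two examples. In the first, a familiar class of feedback laws fails regardless of the Lyapunov function. In the second, a different feedback and a different norm succeed.

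### 5.1 Feedback Affine in the Last State

Consider
$$\dot x_1=\theta x_1^2+x_2,\qquad\dot x_2=\kappa(x)+v,\qquad|\theta|\le1.\tag{24}$$
By Theorem 4.1(a), this family has no quadratic certificate. For this system, the law of [5] and the usual nonlinear damping laws [7] are affine in $x_2$.

**Proposition 5.1.** *No smooth feedback $\kappa(x)=-K(x_1)x_2-L(x_1)$ makes (24) $\delta$-ISS for both $\theta=1$ and $\theta=-1$, with respect to any metrics inducing the usual topology.*

*Proof.* Suppose that one does. In the coordinates $(x_1,\,x_2+\int_0^{x_1}K)$, the Jacobian depends only on $x=x_1$:
$$A(x)=\begin{pmatrix}-a&1\\-b&0\end{pmatrix},\qquad a=K-2\theta x,\quad b=L'-\theta(Kx^2)'.$$
Every smooth periodic function is the first component of a periodic trajectory under some smooth periodic input. That trajectory is Lyapunov stable, so its monodromy matrix has spectral radius at most one. Approximating step functions shows that the same holds for $\exp(tA(x))\exp(sA(0))$, for all $x$ and all $s,t\ge0$.

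Taking $s=0$ gives $a,b\ge0$ for both signs of $\theta$. Hence $K\ge2|x|$ and $L'\ge|(Kx^2)'|$. For $\theta=-1$, it follows that $0\le a\le2K$ and $b\ge2(Kx^2)'$.

The ratio $(Kx^2)'/K$ is unbounded above on $[1,\infty)$. Otherwise $(\log(Kx^2))'\le C/x^2$, and $Kx^2$ would be bounded. So along some sequence of points, $b\to\infty$ and $a/b\to0$. For every $M>0$, we then have
$$\exp(MA(x)/b)\to\begin{pmatrix}1&0\\-M&1\end{pmatrix}.$$
With $E=\exp(sA(0))$, the spectral bound gives $|\operatorname{tr}E-ME_{12}|\le2$ for every $M>0$. This is impossible for small $s>0$, because $E_{12}=s+O(s^2)$. $\square$

### 5.2 The Maximum Norm

The following check shows that the limits of Theorem 4.2 come from the form of the certificate. It uses the standard row test [14]: if the Jacobian of (4) satisfies $\mathcal J_{ii}+\sum_{j\ne i}|\mathcal J_{ij}|\le-1$ everywhere, for every $i$, then
$$\|z(t)-z'(t)\|_\infty\le\exp(-t)\,\|z(0)-z'(0)\|_\infty+\|v-v'\|_\infty.\tag{25}$$

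Take any family $\mathcal F$ from Theorem 4.2. Once $\Phi_1,\dots,\Phi_{i-1}$ are fixed, there is a continuous nondecreasing function $N_i$ such that $\sum_j|\partial_j(X_ie)|\le N_i(\max_{j\le i}|z_j|)$ for all admissible $e$. Choose a smooth $g_i$ with $g_i'(s)\ge2N_i(2|s|)+4$, and set
$$\Phi_1=g_1(z_1),\qquad\Phi_i=\sum_{j<i}\big[g_i(z_i+z_j/2)+g_i(z_i-z_j/2)\big]\quad(i\ge2).$$
At least one argument of $g_i$ has modulus at least $\frac12\max_{j\le i}|z_j|$. Therefore
$$\partial_i\Phi_i-\sum_{j<i}|\partial_j\Phi_i|\ge\tfrac12\partial_i\Phi_i\ge N_i\big(\max_{j\le i}|z_j|\big)+2.$$
The row test holds. Thus one smooth feedback gives (25) for all of $\mathcal F$, whatever the values of $h,p,q,B$.

## 6 Conclusion

For integrator chains with an uncertain first drift, we determined exactly when a common function $|\varphi(x)-\varphi(x')|^2$ can certify global incremental practical stability under static feedback with an unrestricted additive input. Under Assumptions 3.2 and 3.3, the conditions are $q<2$ for two stages, $p+3q<5$ for three, and $p=1$ for four or more. Neither a smaller positive error bound nor a larger offset changes them. The lower bounds do not address plant-dependent coordinates, curved Riemannian metrics or dynamic feedback. Changing the norm is already enough to avoid them.
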